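# How Low Rank Makes Transform-Learning NMF Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract—**Transform-learning nonnegative matrix factorization (TL-NMF) seeks an orthogonal transform of $\mathbb R^M$ under which the variances of $N$ signal frames form a matrix of nonnegative rank $K$. Its existing solvers are local and have no recovery guarantee. We give a polynomial-time estimator of the transform and the variances whose mean squared error, from any number $S\ge1$ of Gaussian realizations, is at most $S^{-1}(M\sqrt K/N+K/\sqrt N+K/M)$ up to logarithmic factors. The variances need only be bounded, and no separation, incoherence or initialization is assumed. We prove a matching lower bound for low-degree polynomial estimators. With one realization, the resulting threshold is $M\sqrt K+K^2$ frames, whereas about $M$ frames suffice for exhaustive search.

**Index Terms—**Transform learning, nonnegative matrix factorization, joint-diagonalization, statistical estimation, low-degree polynomials.

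## I. Introduction

Consider a random matrix $Y\in\mathbb R^{M\times N}$ whose columns, called frames, are independent with
$$y_n\sim\mathcal N(0,\Sigma_n),\qquad \Sigma_n=\bar\Phi^\top\operatorname{Diag}(\bar v_n)\bar\Phi,\qquad \bar V=\bar W\bar H. \tag{1}$$
Here $\bar\Phi$ is orthogonal, $\bar W\in\mathbb R_+^{M\times K}$ and $\bar H\in\mathbb R_+^{K\times N}$. This is the Gaussian composite model [3] with an unknown transform. TL-NMF [2] is the problem of fitting it to $S$ independent realizations of $Y$. In practice there is usually one recording, so that $S=1$.

Identifiability is understood for $S=\infty$ [4], and the likelihood is optimized by local methods [2], [5]. Zhang, Soubies and Févotte [1] compared TL-NMF with JD+NMF, which first estimates the transform by joint-diagonalization (JD) [6] and then factorizes the spectrogram. They proved that the gap between the two approaches vanishes as $S$ grows. For $S=1$ they observed numerically that the rank constraint is needed to learn a good transform, and this regime was left without a theory. Two questions follow.

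- Can the transform be learned from one realization by an algorithm that is provably efficient?
- How much does the rank constraint help?

The closest guarantees concern other observation models. He and Kressner [7] analyze JD of nearly commuting matrices, with an error amplified by a power of $M$. Bi et al. [8] treat $K$ labeled environments with separated variance profiles. They obtain sharp errors above a sample size of order $MK$, using a grid exponential in $K$ when the profiles are unknown. Neither result applies when each covariance is seen through one unlabeled vector. That situation is closer to independent component analysis (ICA), for which Auddy and Yuan [9] identified a low-degree barrier at $M^2$ samples.

*Contributions and Outline.* We answer both questions in terms of
$$\rho=\frac1S\left(\frac{M\sqrt K}{N}+\frac K{\sqrt N}+\frac KM\right). \tag{2}$$
Section II defines the risk and explains why the two steps of JD+NMF should be reversed. Section III states the main results. The risk $\rho$ is attained in polynomial time up to logarithms (Theorem 1), and low-degree polynomials cannot improve on it (Theorem 2), although exhaustive search can (Proposition 1). To our knowledge, Theorem 1 is the first recovery guarantee for an efficient TL-NMF method. Section IV describes the estimator and states its two main ingredients (Theorems 3 and 4). Proofs are in the appendices.

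*Notations.* We assume $M\ge4$ and $1\le K\le\min(M,N)$, and set $\ell=\log(MNS)$. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le\ell^Cb$. The columns and rows of $V$ are $v_n$ and $\underline v_m$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $|X|^{\circ2}$ for the entrywise square, $\operatorname{off}(X)$ for the off-diagonal part, and $[X,X']=XX'-X'X$. Running times refer to real arithmetic with exact eigendecompositions.

## II. Preliminaries

### A. Definitions and Useful Results

Let $\mathcal P_K$ be the set of models (1) in which all entries of $\bar V$ are at most $1$. The loss of an estimate $(\hat\Sigma_n)_{n\le N}$ is
$$\mathcal R=\frac1{MN}\sum_n\|\hat\Sigma_n-\Sigma_n\|_F^2 .$$
A pair $(\Phi,V)$, with $\Phi$ orthogonal, defines the estimate $\hat\Sigma_n=\Phi^\top\operatorname{Diag}(v_n)\Phi$. The matrix $P_\Phi=|\Phi\bar\Phi^\top|^{\circ2}$ is doubly stochastic, and the diagonal of $\Phi\Sigma_n\Phi^\top$ is $P_\Phi\bar v_n$. Hence
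$$\mathcal R(\Phi,V)=\mathcal J(\Phi)+\frac{\|V-P_\Phi\bar V\|_F^2}{MN}, \tag{3}$$
where, with $\Gamma=\bar V\bar V^\top/N$,
$$\mathcal J(\Phi)=\frac1{MN}\sum_n\|\operatorname{off}(\Phi\Sigma_n\Phi^\top)\|_F^2=\frac1M\operatorname{tr}\big((I-P_\Phi^\top P_\Phi)\Gamma\big). \tag{4}$$

**Remark 1.** The loss controls the objective of [1]. With regularization $\epsilon_0>0$, the excess of the population TL-NMF objective is the sum of the log-determinant Bregman divergences between $\Sigma_n+\epsilon_0I$ and $\hat\Sigma_n+\epsilon_0I$. For $V\in[0,1]^{M\times N}$, it therefore lies between $MN\mathcal R/(2(1+\epsilon_0)^2)$ and $MN\mathcal R/(2\epsilon_0^2)$.

**Remark 2.** The loss also controls the atoms when they are identifiable. If $p_{jm}$ are the entries of $P_\Phi$, then $2MN\mathcal J=\sum_{j,m,m'}p_{jm}p_{jm'}\|\underline{\bar v}_m-\underline{\bar v}_{m'}\|^2$. So if any two rows of $\bar V$ are at squared distance at least $N\delta^2$, then
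$$\frac1M\sum_j\min_m\sin^2\angle(\underline\phi_j,\underline{\bar\phi}_m)\le\frac{2\mathcal J(\Phi)}{\delta^2}.$$

A *family* $B$ is a list $B[1],\dots,B[K']$ of symmetric $M\times M$ matrices. We identify it with the linear map $z\mapsto(\langle B[k],z\rangle)_k$ on symmetric matrices, that is, with the matrix whose rows are the vectorized $B[k]$. Its *commutator operator* $\mathcal L_B$ is the symmetric operator on $\mathbb R^{M\times M}$ defined by
$$\langle X,\mathcal L_BX\rangle=\sum_k\big\|[B[k],X]\big\|_F^2 .$$
Suppose that the members of a family $A$ are diagonal, and let $a_m\in\mathbb R^{K'}$ collect their $m$-th diagonal entries. Then
$$[\mathcal L_AX]_{mm'}=\|a_m-a_{m'}\|^2\,[X]_{mm'}. \tag{5}$$
This operator was used by Maehara and Murota [12] for simultaneous block-diagonalization.

### B. Reversing JD+NMF

The JD step of JD+NMF makes no use of $K$. Yet the low-rank structure is visible without the transform, because
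$$\mathbb E\langle y_n,y_{n'}\rangle^2=[\bar V^\top\bar V]_{nn'}\qquad(n\ne n').$$
The same effect lets kernel methods cluster data by covariance [11]. We use it to estimate the row space of $\bar V$ first. Averaging the matrices $y_ny_n^\top$ with weights from this space then replaces $N$ very noisy covariances by at most $2K$ accurate ones.

Two difficulties arise. First, when $S=1$ the weight of a frame must be computed from that same frame. For $y\sim\mathcal N(0,\Sigma)$ and a symmetric matrix $F$,
$$\mathbb E\big[(y^\top Fy)\,yy^\top\big]=\operatorname{tr}(F\Sigma)\,\Sigma+2\,\Sigma F\Sigma, \tag{6}$$
and $\bar\Phi$ need not diagonalize the last term. Second, the averaged matrices must be jointly diagonalized with no eigenvalue gap and without losing a power of $M$.

## III. Computational Limits of TL-NMF

### A. A Polynomial-Time Guarantee

**Theorem 1.** *There is a randomized algorithm, running in time polynomial in $M,N,S$, which takes $K$ and the $S$ realizations and returns an orthogonal matrix $\hat\Phi$ and a matrix $\hat V$ of rank at most $K$ such that*
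$$\sup_{\mathcal P_K}\ \mathbb E\,\mathcal R(\hat\Phi,\hat V)\le\ell^C\rho .$$

*Proof.* See Appendix C. ∎

**Remark 3.** The matrix $P_{\hat\Phi}\bar V$ has nonnegative rank at most $K$. By (3), any rank-$K$ NMF of $\hat V$ that is optimal within a constant factor in Frobenius norm satisfies the same bound. Computing it is ordinary NMF, which is NP-hard in general [13] and no longer involves the transform.

**Remark 4.** The orthogonal model of [8], with $K\le M$ environments, is the case $N=K$. Theorem 1 and Remark 2 then recover well-separated atoms from about $M\sqrt K$ samples in total, in time polynomial in $K$.

### B. Can an Efficient Estimator Do Better?

Polynomials of the data are a standard restricted model of efficient estimation [10]. Logarithmic degree captures many spectral and message-passing methods.

**Theorem 2.** *Let $D\ge1$. If every entry of every $\hat\Sigma_n$ is a polynomial of degree at most $D$ in the data, then*
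$$\sup_{\mathcal P_K}\ \mathbb E\,\mathcal R\ge c\min\{1,\ D^{-5}\rho\}.$$
*This holds even if all variances lie in $[1/4,3/4]$. The lower bound $cK/(MS)$ holds for every estimator.*

*Proof.* See Appendix D. ∎

Without a computational restriction, a standard argument gives a risk governed by the number of parameters.

**Proposition 1.** *Some estimator satisfies $\sup_{\mathcal P_K}\mathbb E\,\mathcal R\le C\ell\,S^{-1}(M/N+K/M)$.*

*Proof.* See Appendix E. ∎

### C. A Single Realization

Substituting in the three bounds gives the following threshold.

**Corollary 1.** *Let $S=1$, $K=\lceil M^\alpha\rceil$ and $N=\lceil M^\beta\rceil$ with $0\le\alpha<1<\beta$, and let $M\to\infty$. Put $\beta^*=\max\{1+\alpha/2,\ 2\alpha\}$.*

1. *If $\beta>\beta^*$, the worst-case risk of a polynomial-time estimator tends to zero.*
2. *If $\beta<\beta^*$, the worst-case risk of every estimator of degree $M^{o(1)}$ stays bounded away from zero, while that of exhaustive search tends to zero.*

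As the rank grows, the threshold moves from $M$ to the ICA barrier $M^2$, and it changes form at $K=M^{2/3}$. The obstacle is the transform: if $\bar\Phi$ is known, a truncated singular value decomposition (SVD) has risk $\lesssim K/\min(M,N)$ (Appendix C).

## IV. Estimation Method

Set $T=\lceil\log_2M\rceil+2$ and $T'=2(T+3)$. If $\rho>T'^{-2}$, the output $(I,0)$ already satisfies Theorem 1. We therefore assume $\rho\le T'^{-2}$. The parameters are
$$\lambda=\ell^{C_0}M\rho/K,\qquad\tau=\ell^{C_1}\rho,\qquad\gamma=10^{-8},\qquad\varepsilon=\gamma^2/\log M,$$
where $C_0$, and then $C_1$, are sufficiently large absolute constants.

### A. Estimating the Commutator Operator

We form $T'$ disjoint batches, each made of $S_0$ realizations of $N_0$ frames.

- *Case I ($S<T'$).* Take $S_0=1$ and $N_0=\lfloor N/T'\rfloor$. The batches are uniformly random disjoint sets of frames of the first realization. Note that $N\ge M/(S\rho)\ge T'$.
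- *Case II ($S\ge T'$).* Take $N_0=N$ and $S_0=\lfloor S/T'\rfloor$. Each batch has its own realizations.

In a given batch, $z_i$ denotes the average of $yy^\top$ over the $S_0$ realizations of frame $i$. Let $Z_t$ be the family $(z_i/\sqrt{N_0})_i$ of batch $t$.

**Algorithm 1.** *In:* batches $Z_1,\dots,Z_{T+3}$.

1. Set $U_1=I_{N_0}$.
2. For $t=1,\dots,T$, compute the SVD of $Z_{t+1}Z_t^\top U_t$ and keep the singular values larger than $\lambda$. Let $U_{t+1}$ contain the corresponding left singular vectors. Let $\Lambda_t$ contain the right singular vectors, each divided by its singular value. Set $F_t=\Lambda_t^\top U_t^\top Z_t$.
3. Give each frame $i$ of batches $T+2$ and $T+3$ a weight vector $f_i$. In Case I, $f_i=F_Tz_i$. In Case II, $f_i$ is $\sqrt{N}$ times the $i$-th row of $U_{T+1}$.
4. Compute $\hat A[k]=N_0^{-1}\sum_if_{ik}z_i$ on batch $T+2$, and likewise $\hat A'[k]$ on batch $T+3$.

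*Out:* the symmetric operator $\hat{\mathcal L}$ with $\langle X,\hat{\mathcal L}X\rangle=\sum_k\langle[\hat A[k],X],[\hat A'[k],X]\rangle$.

Empty matrices are allowed and give $\hat{\mathcal L}=0$. Step 2 is a subspace iteration with fresh samples, as in [15]. We repeat it in order to contract the last term of (6). Step 4 uses two batches to avoid squaring the noise, as in [8].

**Theorem 3.** *With probability at least $1-(MNS)^{-1}$, there is a matrix $A^{\rm d}$ with $M$ columns, each of norm at most $4$, such that*
$$\Gamma\preceq3A^{{\rm d}\top}A^{\rm d}+CT\lambda I, \tag{7}$$
*and such that the commuting family $A[k]=\bar\Phi^\top\operatorname{Diag}(\underline a^{\rm d}_k)\bar\Phi$ satisfies*
$$(1-\varepsilon)(\mathcal L_A+\tau I)\preceq\hat{\mathcal L}+\tau I\preceq(1+\varepsilon)(\mathcal L_A+\tau I). \tag{8}$$

*Proof.* See Appendix A. ∎

### B. From the Operator to a Transform

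Put $\mathcal Q=I+\hat{\mathcal L}/\tau$, $q(X,X')=\langle X,\mathcal QX'\rangle$ and $q(X)=q(X,X)$. By (5), a unit vector $x$ with $q(xx^\top)\le C$ is an approximate common eigenvector. We find such vectors by decreasing an entropy, a potential familiar from the rounding of semidefinite relaxations [16]. For $\|X\|_F=1$ and $0\preceq\Omega\preceq I$, let
$$\Psi(X)=q(X)-\operatorname{tr}(\Omega X^\top X)+\frac{\gamma}{\log M}\operatorname{Ent}(X^\top X),$$
where $\operatorname{Ent}(R)=-\operatorname{tr}(R\log R)$. A symmetric matrix $E$ is *admissible* at $X$ if $\langle X,EX\rangle=0$. Given an SVD $X=\sum_js_j\tilde u_ju_j^\top$, define two quadratic forms in $E$, with $0/0=0$:
$$\chi_X(E)=\sum_{j,j'}\frac{2s_j^2s_{j'}^2}{s_j^2+s_{j'}^2}(\tilde u_j^\top E\tilde u_{j'})^2,\qquad
\Theta_X(E)=q(EX)-q(X,E^2X)-\frac{2\gamma}{\log M}\chi_X(E).$$

**Algorithm 2.** *In:* $\mathcal Q$. Start with an empty list $(x_i)$.

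1. Set $\Omega=(I+\sum_ix_ix_i^\top)^{-1}$. Let $X$ minimize $q(X)-\operatorname{tr}(\Omega X^\top X)$ subject to $\|X\|_F=1$.
2. While some admissible $E$ with $\|E\|_F=1$ has $\Theta_X(E)<-\varepsilon/M$, replace $X$ by whichever of $(I\pm hE)^{1/2}X$ has the smaller $\Psi$. Here $h^2=c\varepsilon/(M\|\mathcal Q\|)$.
3. For each pair $(j,j')$, project $u_ju_{j'}^\top$ onto the eigenspaces of $\mathcal Q$ with eigenvalue at most $\gamma^{-2}$, and take a top left singular vector $x$ of the result. If some such $x$ has $x^\top\Omega x\ge1/4$ and $q(xx^\top)\le40\gamma^{-2}$, append it to the list and return to step 1.
4. Define symmetric $\hat G_i$ by $u^\top\hat G_iu=q(ux_i^\top)$. Minimize $\sum_i\operatorname{tr}(Q_i\hat G_i)$, within additive error $M$, subject to $Q_i\succeq0$ and $\sum_iQ_i=I$. Write each $Q_i$ as a sum of $M$ terms $ww^\top$, and collect all these vectors $w$.
5. Repeat $M$ times: project the vectors $w$ orthogonally to the atoms already chosen, draw one with probability proportional to its squared norm, and normalize it to obtain the next atom.

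*Out:* the matrix $\Phi$ whose rows are the atoms.

Step 5 is the sampling rule for determinantal processes [17]. Deterministic pivoting is used to localize bases in [18].

**Theorem 4.** *Let $A$ be any commuting family for which (8) holds, with any $\tau>0$. Then Algorithm 2 runs in time polynomial in $M$ and $\|\mathcal Q\|$, and*
$$\mathbb E\sum_k\|\operatorname{off}(\Phi A[k]\Phi^\top)\|_F^2\le C\tau M\log M .$$

*Proof.* See Appendix B. ∎

### C. Estimating the Variances

Run Algorithms 1 and 2 on each half of the $T'$ batches, obtaining $\Phi_1$ and $\Phi_2$. Partition the frames into sets $I_1,I_2$ so that each $i\in I_j$ has a matrix $z_i$ built from data unused by run $j$. In Case I, $I_2$ is the set of frames used by run 1. In Case II, $I_2$ is empty.

For each $j$, let $(\tilde v_i)_{i\in I_j}$ be the best rank-$K$ approximation of the matrix with columns $\operatorname{diag}(\Phi_jz_i\Phi_j^\top)$, and set $\tilde\Sigma_i=\Phi_j^\top\operatorname{Diag}(\tilde v_i)\Phi_j$. Return $\hat\Phi=\Phi_1$ and the best rank-$K$ approximation $\hat V$ of the matrix with columns $\operatorname{diag}(\Phi_1\tilde\Sigma_i\Phi_1^\top)$.

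### D. Computational Complexity

Every step is a matrix product, an eigenproblem or a strictly feasible semidefinite program of polynomial size. On the event of Theorem 3, $\|\mathcal Q\|\le C(1+1/\tau)\le CMS$. If Algorithm 2 fails or exceeds the corresponding polynomial time bound, we stop it and return the identity.

## V. Discussion and Concluding Remarks

The results give a quantitative form to the observation of [1] that the rank constraint matters when realizations are scarce. With one realization, about $M$ frames contain enough information throughout the range of Corollary 1. The rank determines how many more are needed to extract that information efficiently.

Theorem 2 is unconditional for polynomials, but it is only evidence of hardness for general algorithms, and the low-degree heuristic has known exceptions [14]. Our estimator is not itself a polynomial. It handles operators of size $M^2\times M^2$, its constants are not optimized, and we have not tested it numerically. Overlapping frames, non-orthogonal transforms and guarantees for the usual local solvers remain open.

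## Appendix A: Proof of Theorem 3

The algorithms commute with orthogonal changes of coordinates, so we take $\bar\Phi=I$. Splitting the members of a family into diagonal and off-diagonal parts gives $B=[B^{\rm d},B^{\rm o}]$, where $B^{\rm d}$ has $M$ columns. With $p=N_0S_0$, the definition of the batches gives
$$\frac1{S_0}\Big(1+\frac M{\sqrt{N_0}}\Big)\lesssim\ell^{-C_0}\lambda,\qquad\frac{M\sqrt K}p\lesssim\rho\le1. \tag{9}$$
In particular, we may assume $\lambda S_0\ge10$.

### A. Preliminaries

We write "w.h.p." for probability at least $1-(MNS)^{-a}$, where the constant $a$ can be made as large as needed by increasing the exponents of $\ell$. All dimensions and numbers of events below are polynomial in $MNS$. We use three known facts.

**(F1)** [19, Sec. 3.2]. If $X$ is a polynomial of bounded degree in Gaussian variables, with values in a normed space, then $(\mathbb E\|X\|^r)^{1/r}\le r^C(\mathbb E\|X\|^2)^{1/2}$ for $r\ge2$. Consequently, for such polynomials, $\|X\|^2\lesssim\mathbb E\|X\|^2$ w.h.p. and $\mathbb E\max_i\|X_i\|^2\lesssim\max_i\mathbb E\|X_i\|^2$. By Hölder's inequality, $\mathbb E\prod_j\|X_j\|^2\le C\prod_j\mathbb E\|X_j\|^2$ for up to three factors.

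**(F2)** [20, Thm. II]. For independent random matrices $X_i$,
$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|^2\lesssim\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|+\Big\|\sum_i\mathbb EX_i^\top X_i\Big\|+\mathbb E\max_i\|X_i\|^2.$$
Thus an $n_1\times n_2$ matrix as in (F1), with independent centered rows of covariance $\preceq\sigma^2I$, has mean squared norm $\lesssim\sigma^2(n_1+n_2)$.

**(F3)** Matrix Bernstein inequality without replacement [21]. Sample $N_0$ matrices from a finite population with norms at most $b$, in which the averages of $XX^\top$ and $X^\top X$ have norm at most $\sigma^2$. W.h.p., the squared norm of the error of the sample mean is $\lesssim\sigma^2/N_0+b^2/N_0^2$.

As a vector, $z_i$ has covariance $\preceq(2/S_0)I$, because $\operatorname{Var}\langle X,z_i\rangle=2\operatorname{tr}(X\Sigma_iX\Sigma_i)/S_0$ for symmetric $X$.

For a family $B$, put $B(u)=\sum_ku_kB[k]$ and $\|B\|_{\rm c}=\|\sum_kB[k]^2\|^{1/2}$. The latter is the operator norm of the matrix obtained by stacking the $B[k]$. Hence, for any matrix $G$,
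$$\|GB\|_{\rm c}\le\|G\|\|B\|_{\rm c},\qquad\|B(u)\|\le\|u\|\|B\|_{\rm c},\qquad\|B\|_{\rm c}\le\|B\|_F.$$
Moreover $\|B^{\rm d}\|_{\rm c}=\max_m\|B^{\rm d}e_m\|\le\|B\|_{\rm c}$, so $\|B^{\rm o}\|_{\rm c}\le2\|B\|_{\rm c}$. Replacing each $B[k]$ by $\Sigma_iB[k]\Sigma_i$ does not increase $\|B\|_{\rm c}$.

### B. The Subspace Iteration

Let $\eta=1/(100T)$, and let $\Gamma_t$ be the average of $\bar v_i\bar v_i^\top$ over batch $t$. Expectations are conditional on the assignment of frames to batches.

**Lemma 1.** *If $C_0$ is large enough, then w.h.p., for all $t$ and for both $G=\Gamma_t$ and $G=Z_t^{{\rm d}\top}Z_t^{\rm d}$,*
$$-\eta\Gamma_\lambda\preceq G-\Gamma\preceq\eta\Gamma_\lambda,\qquad\text{where }\Gamma_\lambda=\Gamma+\lambda I, \tag{10}$$
$$\|Z_t^{\rm d}-\mathbb EZ_t^{\rm d}\|^2\le\eta\lambda,\qquad\|Z_t^{\rm o}\|\le\lambda\sqrt{S_0},\qquad\|Z_{t+1}^{\rm o}Z_t^{{\rm o}\top}\|\le\eta\lambda. \tag{11}$$

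*Proof.* By (F1) and (F2),
$$\|Z_t^{\rm d}-\mathbb EZ_t^{\rm d}\|^2\lesssim\frac{1+M/N_0}{S_0},\qquad\|Z_t^{\rm o}\|^2\lesssim\frac{1+M^2/N_0}{S_0}.$$
Given batch $t$, the rows of the square matrix $Z_{t+1}^{\rm o}Z_t^{{\rm o}\top}$ are independent and centered, with covariance $\preceq2\|Z_t^{\rm o}\|^2I/p$. Its squared norm is therefore $\lesssim\|Z_t^{\rm o}\|^2/S_0$. Now (9) gives (11).

In Case II, $\Gamma_t=\Gamma$. In Case I, the positive semidefinite matrices $\Gamma_\lambda^{-1/2}\bar v_n\bar v_n^\top\Gamma_\lambda^{-1/2}$ have norm at most $M/\lambda$ and average $\preceq I$. Since $M/(\lambda N_0)\lesssim\ell^{-C_0}$, (F3) gives (10) for $\Gamma_t$, even with $\eta/2$. Finally $(\mathbb EZ_t^{\rm d})^\top\mathbb EZ_t^{\rm d}=\Gamma_t$ and $\|(Z_t^{\rm d}-\mathbb EZ_t^{\rm d})\Gamma_\lambda^{-1/2}\|^2\lesssim\ell^{-C_0}$, which gives the other case of (10). None of the implied constants depends on $C_0$. ∎

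From now on $C_0$ is fixed. Put $\Pi_t=U_tU_t^\top$. By construction,
$$\|\Lambda_t\|\le1/\lambda,\qquad Z_{t+1}F_t^\top=U_{t+1},\qquad\|(I-\Pi_{t+1})Z_{t+1}Z_t^\top\Pi_t\|\le\lambda. \tag{12}$$

**Lemma 2.** *On the event of Lemma 1, each $F_t$ has at most $2K$ members, and*
$$\|F_t^{\rm d}\Gamma_\lambda^{1/2}\|\le2,\qquad\|F_t^{\rm o}\|\le\sqrt{S_0}, \tag{13}$$
$$\|Z_{t+1}^{\rm d}F_t^{{\rm d}\top}-U_{t+1}\|\le\eta,\qquad\|(I-\Pi_{t+1})Z_{t+1}^{\rm d}\|^2\le4t\lambda. \tag{14}$$

*Proof.* The matrix $\mathbb EZ_t^{\rm d}$ has rank at most $K$. By (11), the singular values satisfy
$$\sigma_{2K+1}(Z_{t+1}Z_t^\top)\le\sigma_{K+1}(Z_{t+1}^{\rm d})\,\sigma_{K+1}(Z_t^{\rm d})+\eta\lambda\le2\eta\lambda,$$
which bounds the number of members. The second part of (13) and the first part of (14) follow directly from (11) and (12).

For a unit vector $x$, write $w=F_t^{{\rm d}\top}x=Z_t^{{\rm d}\top}b$ with $\|b\|\le1/\lambda$, and let $g=\|\Gamma_\lambda^{1/2}w\|$. Then $\lambda\|w\|^2=\lambda\langle b,Z_t^{\rm d}w\rangle\le(1+\eta)g$. By (10),
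$$(1-\eta)g^2\le\|Z_{t+1}^{\rm d}w\|^2+\lambda\|w\|^2\le(1+\eta)^2+(1+\eta)g,$$
so $g\le2$.

Let $r_t=\|(I-\Pi_t)Z_t^{\rm d}\|^2$, so that $r_1=0$. Suppose $r_{t+1}\ge\lambda$. Choose a unit vector $x$ with $\Pi_{t+1}x=0$ such that $u=Z_{t+1}^{{\rm d}\top}x$ has $\|u\|^2=r_{t+1}$. Then $\|Z_{t+1}^{\rm d}u\|\ge r_{t+1}$, and $\|\Pi_tZ_t^{\rm d}u\|\le(1+\eta)\lambda$ by (11) and (12). Using (10) for both batches,
$$r_{t+1}^2\le(1+3\eta)\|Z_t^{\rm d}u\|^2+\lambda\|u\|^2\le(1+3\eta)\big((1+\eta)^2\lambda^2+r_tr_{t+1}\big)+\lambda r_{t+1}.$$
Thus $r_{t+1}\le(1+3\eta)r_t+3\lambda$, which also holds if $r_{t+1}<\lambda$. Iterating gives (14). ∎

### C. Weighted Covariances

Let $y_1,\dots,y_p$ be independent centered Gaussian vectors with covariances $\preceq I$. Let $f_i$ be a polynomial of degree at most two in $y_i$, with at most $2K$ coordinates. Set
$$\Xi[k]=\frac1p\sum_i\big(f_{ik}y_iy_i^\top-\mathbb E f_{ik}y_iy_i^\top\big),$$
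and consider the conditions

- **(W1)** $p^{-1}\sum_i\mathbb Ef_if_i^\top\preceq9I$ and $\max_i\mathbb E\|f_i\|^2\lesssim K/\rho$;
- **(W2)** $p^{-1}\sum_i\mathbb E(f_i^\top Gy_i)^2\lesssim\|G\|_F^2$ for every matrix $G$.

**Lemma 3.** *Under (W1), $\mathbb E\|\Xi\|_{\rm c}^2\lesssim KM/p$. Under (W1) and (W2), every deterministic family $B$ satisfies*
$$\mathbb E\Big\|\sum_k\Xi[k]B[k]\Big\|^2+\mathbb E\Big\|\sum_k\Xi[k]\otimes B[k]\Big\|^2\lesssim\frac Mp\|B\|_{\rm c}^2+\frac{M^2}{p^2}\max_i\mathbb E\|B(f_i)\|^2\lesssim\rho\|B\|_{\rm c}^2. \tag{15}$$
*In particular, $\mathbb E\|\Xi(u)\|^2\lesssim\rho\|u\|^2$.*

*Proof.* We apply (F2) three times and split expectations of products by (F1).

The stacked matrix of $\Xi$ has summands $p^{-1}(f_i\otimes y_i)y_i^\top$. For unit $x$ and $\|G\|_F=1$, both $\mathbb E\|f_i\|^2\|y_i\|^2(x^\top y_i)^2$ and $\mathbb E\|y_i\|^2\|f_i\|^2\|Gy_i\|^2$ are at most $CM\,\mathbb E\|f_i\|^2$. The variance terms are thus at most $CKM/p$. The last term of (F2) is $\lesssim M^2K/(p^2\rho)\lesssim KM/p$.

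The first sum in (15) has summands $p^{-1}y_iy_i^\top B(f_i)$. By (W2), for unit $x$,
$$\frac1p\sum_i\mathbb E\big(y_i^\top B(f_i)x\big)^2\lesssim\sum_k\|B[k]x\|^2\le\|B\|_{\rm c}^2.$$
The two variance terms involve $\|y_i\|^2(y_i^\top B(f_i)x)^2$ and $(x^\top y_i)^2\sum_m(y_i^\top B(f_i)e_m)^2$. Both are therefore $\lesssim M\|B\|_{\rm c}^2/p$.

The second sum has the symmetric summands $X\mapsto p^{-1}y_iy_i^\top XB(f_i)$. Here
$$\|y_iy_i^\top XB(f_i)\|_F^2=\|y_i\|^2\sum_m\big(y_i^\top XB(f_i)e_m\big)^2.$$
Since $\sum_k\|XB[k]\|_F^2\le\|B\|_{\rm c}^2\|X\|_F^2$, (W2) gives the same variance bound.

In both sums the summands have norm at most $\|y_i\|^2\|B(f_i)\|/p$, which proves the first inequality of (15). The second follows from (W1) and (9). For the last claim take $B[k]=u_kI$. ∎

**Lemma 4.** *W.h.p. over the assignment of frames and the first $T+1$ batches, the weights of step 3 of Algorithm 1 satisfy (W1) and (W2). In Case I, moreover, $\|F_T^{\rm o}\|_{\rm c}^2\lesssim\rho$.*

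*Proof.* Let $F$ be a deterministic family with at most $2K$ members that satisfies (13). Then $\|F\|^2\le2S_0$, so $Fz_i$ has mean $F^{\rm d}\bar v_i$ and covariance $\preceq4I$. By (10) for $\Gamma_t$, in every batch,
$$\frac1{N_0}\sum_i\mathbb E(Fz_i)(Fz_i)^\top\preceq9I,\qquad\mathbb E\|Fz_i\|^2\le\frac{4M}\lambda+8K\lesssim\frac K\rho. \tag{16}$$

The family $F_t$ depends on batch $t+1$, but only through a bounded left factor. Indeed, for $t\ge2$ put
$$B_t=U_t^\top Z_t,\qquad J_t=B_t^{\rm d}\Gamma_\lambda B_t^{{\rm d}\top}+S_0^{-1}B_t^{\rm o}B_t^{{\rm o}\top}+\lambda^2I,\qquad\tilde F_t=J_t^{-1/2}B_t.$$
Then $\tilde F_t$ depends only on the first $t$ batches and satisfies (13). Also $F_t=(\Lambda_t^\top J_t^{1/2})\tilde F_t$, and $\|\Lambda_t^\top J_t^{1/2}\|^2\le6$ by (12) and (13).

*Case II.* The weights are constants given the first $T+1$ batches, and $N^{-1}\sum_if_if_i^\top=I$. This gives (W2) and the first half of (W1). By (12), $f_i=F_Tz_i$ with $z_i$ from batch $T+1$. Hence $\|f_i\|^2\le6\|\tilde F_Tz_i\|^2\lesssim K/\rho$ w.h.p., by (16) and (F1).

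*Case I.* Condition (W1) is (16). For $2\le t<T$, (12) gives
$$B_{t+1}=(\Lambda_t^\top J_t^{1/2})\,\tilde F_tZ_{t+1}^\top Z_{t+1}.$$
Given the first $t$ batches, $\tilde F_tZ_{t+1}^\top Z_{t+1}$ is a family of weighted covariances whose weights $\tilde F_tz_i$ satisfy (W1). By (6), the off-diagonal part of its mean has $\|\cdot\|_{\rm c}$-norm at most $2\|\tilde F_t^{\rm o}\|_{\rm c}\le2\|B_t^{\rm o}\|_{\rm c}/\lambda$. As $2\sqrt6/\lambda\le1/2$, Lemma 3 gives, w.h.p.,
$$\|B_{t+1}^{\rm o}\|_{\rm c}\le\tfrac12\|B_t^{\rm o}\|_{\rm c}+\ell^C\sqrt{KM/N_0}.$$
Initially $\|B_2^{\rm o}\|_{\rm c}\le\|B_2^{\rm o}\|_F\le\sqrt{2K}\lambda$. By the choice of $T$ and by (9),
$$\|F_T^{\rm o}\|_{\rm c}^2\le\frac{\|B_T^{\rm o}\|_{\rm c}^2}{\lambda^2}\lesssim\frac K{M^2}+\frac{KM}{N_0\lambda^2}\lesssim\frac KM\lesssim\rho.$$
With (13), this also shows $\|F_T\|_{\rm c}\lesssim1$.

It remains to check (W2). Write $F=F_T$ and let $g_k^\top$ be the rows of $G$. By Wick's formula, $f_i^\top Gy_i$ is the sum of $(\mathbb Ef_i)^\top Gy_i$, of $2\sum_ky_i^\top F[k]\Sigma_ig_k$, and of the Wick-ordered cubic with coefficient tensor $\sum_kF[k]\otimes g_k$. Their second moments are at most $\|G^\top\mathbb Ef_i\|^2$, $4\|F\|_{\rm c}^2\|G\|_F^2$ and $6\|F\|^2\|G\|_F^2$ respectively. Averaging over $i$ gives (W2). ∎

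### D. End of the Proof

Write $U=U_{T+1}$, $Z=Z_{T+1}^{\rm d}$ and $F=F_T$, and let $\Gamma^\circ$ be the diagonal part of $\Gamma$. Define
$$A^{\rm d}=F^{\rm d}(\Gamma+2\Gamma^\circ)\ \text{ in Case I},\qquad A^{\rm d}=U^\top\bar V^\top/\sqrt N\ \text{ in Case II}.$$
Its columns $a_m$ have norm at most $4$, by (13) and $\Gamma_{mm}\le1$.

*Proof of (7).* For every $u$,
$$\|(A^{\rm d}-U^\top Z)u\|\le4\eta\|\Gamma_\lambda^{1/2}u\|+\sqrt\lambda\|u\|.$$
In Case II this follows from (11). In Case I it follows from (10), (13), (14) and
$$A^{\rm d}-U^\top Z=F^{\rm d}(\Gamma-Z^\top Z)+(F^{\rm d}Z^\top-U^\top)Z+2F^{\rm d}\Gamma^\circ.$$
Also, (10) and (14) give $(1-\eta)\|\Gamma_\lambda^{1/2}u\|^2\le\|U^\top Zu\|^2+(4T+1)\lambda\|u\|^2$. These two inequalities imply (7).

*Proof of (8).* Condition on the first $T+1$ batches. Write $\hat A=A+\Delta+\Xi$ and $\hat A'=A+\Delta'+\Xi'$, where $\Delta,\Delta'$ are deterministic and $\Xi,\Xi'$ are centered and independent.

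We claim that $\|\Delta\|_{\rm c}^2,\|\Delta'\|_{\rm c}^2\lesssim\rho$ w.h.p. In Case II both vanish. In Case I, (6) and Lemma 4 bound their off-diagonal parts. By (6), the $m$-th column of the diagonal part is $F^{\rm d}\Gamma_\lambda^{1/2}$ times the sampling error of the vectors $\Gamma_\lambda^{-1/2}(\bar v_{mn}\bar v_n+2\bar v_{mn}^2e_m)$. These have norm at most $3\sqrt{M/\lambda}$ and mean squared norm at most $3K$. By (F3), the squared error is $\lesssim K/N_0\lesssim\rho$, which proves the claim.

For two families let $\omega(B,B')=\sum_k\langle[B[k],X],[B'[k],X]\rangle$. Expanding the commutators gives
$$|\omega(B,B')|\le2\Big(\Big\|\sum_kB[k]B'[k]\Big\|+\Big\|\sum_kB[k]\otimes B'[k]\Big\|\Big)\|X\|_F^2, \tag{17}$$
and we also have $\omega(B,B)\le4\|B\|_{\rm c}^2\|X\|_F^2$. Put $X'=(\mathcal L_A+\rho I)^{1/2}X$. Up to exchanging the two batches, $\omega(\hat A,\hat A')-\omega(A,A)$ consists of the following terms. Each bound holds w.h.p., uniformly in $X$.

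- By Cauchy–Schwarz, $|\omega(\Delta,\Delta')|+|\omega(\Delta,A)|\lesssim\sqrt\rho\,\|X\|_F\|X'\|_F$.
- By (15) and (17), $|\omega(\Xi,\Delta')|\lesssim\rho\|X\|_F^2$.
- Apply the first inequality of (15) with $B=\Xi'$, then average over $\Xi'$ using Lemma 3 and (F1). The result is $\lesssim\frac Mp\cdot\frac{KM}p+\frac{M^2}{p^2}\cdot\rho\cdot\frac K\rho\lesssim\rho^2$. Hence $|\omega(\Xi,\Xi')|\lesssim\rho\|X\|_F^2$.
- The $m$-th column of $[A[k],X]$ is $B^{(m)}[k]x'_m$, where $B^{(m)}[k]$ is diagonal with entries $(a_{kj}-a_{km})/(\|a_j-a_m\|^2+\rho)^{1/2}$. Since $\|B^{(m)}\|_{\rm c}\le1$, (15) gives $\max_m\|\sum_k\Xi[k]B^{(m)}[k]\|\lesssim\sqrt\rho$. This bounds $\sum_k\langle\Xi[k]X,[A[k],X]\rangle$ column by column, and transposing bounds the terms with $X\Xi[k]$. So $|\omega(\Xi,A)|\lesssim\sqrt\rho\,\|X\|_F\|X'\|_F$.

Altogether,
$$|\langle X,(\hat{\mathcal L}-\mathcal L_A)X\rangle|\lesssim\sqrt\rho\,\|X\|_F\|X'\|_F\le\sqrt{\rho/\tau}\,\langle X,(\mathcal L_A+\tau I)X\rangle,$$
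which gives (8) for $C_1$ large enough. ∎

## Appendix B: Proof of Theorem 4

After rescaling and rotating, $\tau=1$ and $A$ is diagonal. Let $q_0$ be the bilinear form of $I+\mathcal L_A$. By (8),
$$|q(X,X')-q_0(X,X')|\le\varepsilon\sqrt{q_0(X)q_0(X')}. \tag{18}$$

### A. Finding One Vector

**Lemma 5.** *Step 2 stops after polynomially many iterations. If $\max_m\Omega_{mm}\ge1/2$, then step 3 appends a vector.*

*Proof.* Let $R=X^\top X$ and $R'=X^\top EX$, with $E$ admissible. Maximizing entry by entry in the basis $(u_j)$ shows that
$$\chi_X(E)=\max_{G=G^\top}\ 2\operatorname{tr}(GR')-\operatorname{tr}(RG^2). \tag{19}$$
For $\|E\|_F=1$, the matrices $X_\pm=(I\pm hE)^{1/2}X$ have unit norm, and $X_\pm^\top X_\pm=R\pm hR'$. The quantity $\operatorname{Ent}(R)-\frac12\sum_\pm\operatorname{Ent}(R\pm hR')$ is the average of the quantum relative entropies of $R\pm hR'$ with respect to $R$. Relative entropy does not increase when both matrices are replaced by their diagonals in an orthonormal basis [22]. Choose an eigenbasis of a maximizer in (19). Since $\sum_\pm(1\pm x)\log(1\pm x)\ge x^2$, the quantity is at least
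$$\frac{h^2}2\sum_j\frac{(R'_{jj})^2}{R_{jj}}\ge\frac{h^2}2\chi_X(E).$$
Expanding the square roots in $q(X_\pm)$ now gives
$$\tfrac12\big(\Psi(X_+)+\Psi(X_-)\big)\le\Psi(X)+\tfrac14h^2\Theta_X(E)+Ch^4\|\mathcal Q\|.$$
If the constant in $h$ is small enough, each iteration lowers $\Psi$ by at least $c\varepsilon^2/(M^2\|\mathcal Q\|)$. The initial point is within $\gamma$ of the minimum, because $0\le\operatorname{Ent}\le\log M$. This proves the first claim.

Now let $X$ be the final point, and suppose $\Omega_{mm}\ge1/2$ for some $m$. Comparison with $e_me_m^\top$ in step 1 gives $q(X)-\operatorname{tr}(\Omega R)\le\frac12+\varepsilon+\gamma$. Therefore
$$q_0(X)\le2,\qquad\operatorname{tr}(\Omega R)\ge\tfrac12-3\gamma. \tag{20}$$

Let $E=\operatorname{Diag}(\xi)$ be admissible with $|\xi_m|\le2$ for all $m$. By (5), $q_0(EX)=q_0(X,E^2X)$. Thus (18) and (20) give $q(EX)-q(X,E^2X)\le16\varepsilon$. The stopping rule gives $\Theta_X(E)\ge-4\varepsilon$, so $\chi_X(E)\le10\gamma$.

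Draw $(m,m')$ with probability $X_{mm'}^2$. The law of $m'$ is $\pi=\operatorname{diag}(R)$. Taking $G=E$ in (19) gives $\mathbb E\xi_m^2-\mathbb E(\xi_m-\xi_{m'})^2\le10\gamma$, and hence
$$\operatorname{Var}_\pi(\xi)\le\mathbb E\xi_{m'}^2\le20\gamma+4\,\mathbb E(\xi_m-\xi_{m'})^2. \tag{21}$$
We apply this to random Fourier features [23]. Let $\xi_m=\cos(\langle g,a_m\rangle+\vartheta)$ minus the constant that makes $E$ admissible, where $g\sim\mathcal N(0,2\gamma I)$ and $\vartheta$ is a uniform phase. The average of $(\xi_m-\xi_{m'})^2$ over $(g,\vartheta)$ is $1-e^{-\gamma\|a_m-a_{m'}\|^2}$. Since $\langle X,\mathcal L_AX\rangle\le1$, averaging (21) yields
$$\frac12\sum_{m,m'}\pi_m\pi_{m'}\big(1-e^{-\gamma\|a_m-a_{m'}\|^2}\big)\le24\gamma.$$
Call $(m,m')$ *far* if $\|a_m-a_{m'}\|^2>1/\gamma$. The far pairs have $\pi\otimes\pi$-mass at most $80\gamma$.

This mass is the average, with weights $s_j^2s_{j'}^2$, of the squared norm of the far entries of $u_ju_{j'}^\top$. By (20), the indices $j$ with $u_j^\top\Omega u_j\ge1/3$ have total weight at least $1/5$. So for one such $j$ and some $j'$, the far entries have norm at most $20\sqrt\gamma$. The remaining entries form a matrix with $q\le2/\gamma$. The projection $X'$ of step 3 therefore satisfies
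$$\|X'-u_ju_{j'}^\top\|_F\le22\sqrt\gamma,\qquad\|X'\|_F\le1,\qquad q(X')\le\gamma^{-2}.$$

It follows that $\|X'X'^\top-u_ju_j^\top\|\le0.01$. The top eigenvalue $\sigma^2$ of $X'X'^\top$ is thus separated from the others by at least $1/2$. Its eigenvector $x$ has $\sin\angle(x,u_j)\le0.02$, so $x^\top\Omega x\ge1/4$. Finally, $[A[k],X'X'^\top]x=(\sigma^2I-X'X'^\top)A[k]x$, whence
$$\langle xx^\top,\mathcal L_A(xx^\top)\rangle=2\sum_k\|(I-xx^\top)A[k]x\|^2\le8\sum_k\big\|[A[k],X'X'^\top]\big\|_F^2\le32\langle X',\mathcal L_AX'\rangle.$$
With (18), this gives $q(xx^\top)\le40\gamma^{-2}$. ∎

### B. From a Tight Frame to a Basis

**Lemma 6.** *Suppose $\sum_jw_jw_j^\top=I$. For any symmetric matrix $B$ and real numbers $\mu_j$, the output of step 5 satisfies*
$$\mathbb E\|\operatorname{off}(\Phi B\Phi^\top)\|_F^2\le4(1+\log M)\sum_j\|(B-\mu_jI)w_j\|^2.$$

*Proof.* Let $W$ have columns $w_j$, and put $\Delta=\operatorname{Diag}(\mu)$ and $\Pi_0=W^\top W$. For an orthogonal projection $\Pi$, let $b(\Pi)=\|(I-\Pi)\Delta\Pi\|_F^2$. Multiplying on the right by $\Pi_0$ and by $I-\Pi_0$ gives
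$$\|BW-W\Delta\|_F^2=\|B-W\Delta W^\top\|_F^2+b(\Pi_0). \tag{22}$$

Through the isometry $W^\top$, step 5 becomes the following process, started at $\Pi_0$. Given $\Pi$ of rank $r$, draw $j$ with probability $\Pi_{jj}/r$, set $u=\Pi e_j/\sqrt{\Pi_{jj}}$, and replace $\Pi$ by $\Pi'=\Pi-uu^\top$. Let $s(u)=\|(I-uu^\top)\Delta u\|^2$. Given $\Pi$,
$$\mathbb Es(u)\le\mathbb E\|(\Delta-\mu_jI)u\|^2=\frac{\|[\Delta,\Pi]\|_F^2}r=\frac{2b(\Pi)}r.$$
As $s(u)=\|\Pi'\Delta u\|^2+\|(I-\Pi)\Delta u\|^2$, we have
$$b(\Pi')=b(\Pi)+s(u)-2\|(I-\Pi)\Delta u\|^2.$$
Since $\mathbb Euu^\top=\Pi/r$, the last squared norm has mean $b(\Pi)/r$. Thus $\mathbb Eb(\Pi')\le b(\Pi)$, and summing over the $M$ steps gives $\mathbb E\sum s(u)\le2(1+\log M)\,b(\Pi_0)$.

The atoms are the vectors $Wu$, so $\|\operatorname{off}(\Phi W\Delta W^\top\Phi^\top)\|_F^2\le\sum s(u)$. The triangle inequality and (22) conclude. ∎

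### C. End of the Proof

Let $G=\sum_{i\le L}x_ix_i^\top$, where $L$ is the length of the list. Each new vector multiplies $\det(I+G)$ by at least $5/4$. Hence $(5/4)^L\le(1+L/M)^M$ and $L\le12M$. With Lemma 5, this bounds the running time. When step 4 is reached, Lemma 5 gives $(1+G_{mm})^{-1}\le\Omega_{mm}<1/2$, so $G_{mm}>1$ for every $m$.

Let $G_i$ be diagonal with entries $1+\sum_{m'}x_{im'}^2\|a_m-a_{m'}\|^2$. By (5) and (8), $(1-\varepsilon)G_i\preceq\hat G_i\preceq(1+\varepsilon)G_i$. The diagonal matrices with entries $x_{im}^2/G_{mm}$ are feasible in step 4, and their cost is at most $(1+\varepsilon)\sum_iq_0(x_ix_i^\top)\le CM$. The computed solution therefore has $\sum_i\operatorname{tr}(Q_iG_i)\le CM$.

Put $\mu_i=\sum_mx_{im}^2a_m$. By Jensen's inequality, $\sum_k\|(A[k]-\mu_{ik}I)w\|^2\le w^\top G_iw$ for all $w$. Apply Lemma 6 to each $A[k]$, giving the label $\mu_{ik}$ to the vectors that come from $Q_i$, and sum over $k$. ∎

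## Appendix C: Proof of Theorem 1

Consider one run, on the event of Theorem 3. Since $\Gamma$ has rank at most $K$, the matrix $\Gamma-3A^{{\rm d}\top}A^{\rm d}$ has at most $K$ positive eigenvalues. By (7), each is at most $CT\lambda$. As $0\preceq I-P_\Phi^\top P_\Phi\preceq I$, (4) gives
$$M\mathcal J(\Phi)\le3\sum_k\|\operatorname{off}(\Phi A[k]\Phi^\top)\|_F^2+CKT\lambda.$$
By Theorem 4, the right side has mean $\lesssim M\rho$. The complementary event has probability at most $\rho$, and $\mathcal J\le1$ always. Thus $\mathbb E\mathcal J(\Phi_j)\lesssim\rho$ for $j=1,2$.

Given $\Phi_j$ and the assignment of frames, the columns $\operatorname{diag}(\Phi_jz_i\Phi_j^\top)$, $i\in I_j$, are independent. Their means $P_{\Phi_j}\bar v_i$ form a matrix of rank at most $K$, and their covariances are $\preceq(2/S_0)I$. If a matrix of rank at most $K$ is perturbed by $E$, the best rank-$K$ approximation of the result has squared Frobenius error at most $8K\|E\|^2$. By (F2) and (3), the loss $\tilde{\mathcal R}$ of $(\tilde\Sigma_i)$ satisfies
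$$\mathbb E\tilde{\mathcal R}\lesssim\mathbb E\mathcal J(\Phi_1)+\mathbb E\mathcal J(\Phi_2)+\frac{K(M+N)}{MNS}\lesssim\rho.$$
The matrix with columns $\operatorname{diag}(\Phi_1\tilde\Sigma_i\Phi_1^\top)$ is within squared distance $MN\tilde{\mathcal R}$ of $P_{\Phi_1}\bar V$. Its truncation to rank $K$ at most doubles the distance. Hence $\mathcal R(\hat\Phi,\hat V)\le\mathcal J(\Phi_1)+4\tilde{\mathcal R}$. ∎

## Appendix D: Proof of Theorem 2

### A. A Correlation Bound

The next lemma adapts the Jensen and cumulant argument of Schramm and Wein [10] to a random covariance.

**Lemma 7.** *Let $\Delta$ be a centered random symmetric matrix with $\|\Delta\|\le1/2$, and let $\Delta'$ be an independent copy. Suppose $\mathbb E\langle\Delta,\Delta'\rangle^j\le a^j$ for $1\le j\le D+1$, where $0<a\le1/(8D^2)$. Given $\Delta$, let $y\sim\mathcal N(0,I+\Delta)$. Then every matrix-valued polynomial $F$ of degree at most $D$ satisfies*
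$$\big(\mathbb E\langle F(y),\Delta\rangle\big)^2\le8D^2a^2\,\mathbb E\|F(y)\|_F^2.$$

*Proof.* Write $y=x+w/\sqrt2$, with $w$ standard Gaussian and independent of $(x,\Delta)$. Let $G_k=\mathbb E\nabla^kF(y)$. Jensen's inequality in $x$ and the Hermite expansion in $w$ give
$$\mathbb E\|F(y)\|_F^2\ge\sum_k\frac{\|G_k\|_F^2}{2^kk!}. \tag{23}$$
Define tensors recursively by
$$Q_j=\frac{\mathbb E\Delta^{\otimes(j+1)}}{2^jj!}-\sum_{i=1}^jQ_{j-i}\otimes\frac{\mathbb E\Delta^{\otimes i}}{2^ii!}.$$
Contracting the last $2j$ indices of $Q_j$ with a vector $t$ and summing over $j$ gives the formal power series $\mathbb E[\Delta e^{t^\top\Delta t/2}]/\mathbb E[e^{t^\top\Delta t/2}]$. Consequently
$$\mathbb E\langle F(y),\Delta\rangle=\sum_j\langle Q_j,G_{2j}\rangle.$$
Indeed, this holds as an identity of power series in $t$ for $F(y)=F_0e^{t^\top y}$, and comparing coefficients gives it for all polynomials.

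Now $\|\mathbb E\Delta^{\otimes i}\|_F^2=\mathbb E\langle\Delta,\Delta'\rangle^i\le a^i$. By induction, $\|Q_j\|_F\le a^{(j+1)/2}$ for $j\le D$. Also $Q_0=0$. By Cauchy–Schwarz and (23), the lemma holds with the constant
$$\sum_{1\le j\le D/2}4^j(2j)!\,a^{j+1}\le a\sum_{j\ge1}(4D^2a)^j\le8D^2a^2.\qquad∎$$

### B. The Hard Models

Fix integers $1\le J\le M/4$ and $1\le B\le N$ with $\min(2J,B)\le K$, and let $r=\lfloor M/(4J)\rfloor$. Partition the frames into $B$ groups of sizes $n_b\le2N/B$, and let $b(n)$ be the group of frame $n$. Let $U_1,W_1,\dots,U_J,W_J$ be disjoint blocks of $r$ columns of a Haar orthogonal matrix. With independent uniform signs $\sigma_{jb}$ and $0<\delta\le1/2$, set
$$E_j=U_jW_j^\top+W_jU_j^\top,\qquad\Sigma_n=\frac12\Big(I+\delta\sum_{j\le J}\sigma_{j,b(n)}E_j\Big).$$
The $E_j$ have orthogonal ranges and nonzero eigenvalues $\pm1$. The variance matrix has entries in $[1/4,3/4]$ and at most $B$ distinct columns. Its rows are nonnegative combinations of the $2J$ vectors $(1\pm\delta\sigma_{j,b(n)})_n$. The model therefore belongs to $\mathcal P_K$.

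Stack all the data and multiply by $\sqrt2$. The covariance is $I+\Delta$ with $\Delta=\sum_j\Delta_j$, where $\Delta_j$ is block-diagonal with blocks $\delta\sigma_{j,b(n)}E_j$. Let $F$ be block-diagonal with blocks $2\hat\Sigma_n-I$. In both matrices each block is repeated $S$ times. With $\kappa=\delta^2NS/(J\sqrt B)$,
$$\|F-\Delta\|_F^2=4MNS\,\mathcal R,\qquad\|\Delta\|_F^2=2rJ\delta^2NS\ge\max\{2J^2\kappa,\ MNS\delta^2/4\}. \tag{24}$$

By exchangeability, it suffices to bound $\mathbb E\langle F,\Delta_1\rangle$. Condition on $\Delta_2,\dots,\Delta_J$ and on the components of the data in their ranges. The remaining data have covariance $I+\Delta_1$, and $E_1$ is uniformly rotated in a subspace of dimension at least $M/2+2r$. We may generate $E_1$ by first drawing two orthogonal random subspaces of this space, of equal dimension $d\ge M/4$ with $d>r$, and then drawing independent uniform orthonormal $r$-frames $U,W$ in them. Condition on the two subspaces as well. For a conditionally independent copy,
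$$\langle\Delta_1,\Delta_1'\rangle=2\delta^2S\Big(\sum_bn_b\sigma_{1b}\sigma'_{1b}\Big)\langle U,U'W'^\top W\rangle.$$

Let $j\ge2$. By Khintchine's inequality, the sum over $b$ has $L^j$ norm at most $2N\sqrt{j/B}$. Concentration on $SO(d)$ [24, Ch. 5] gives $\|\langle U,G\rangle\|_{L^j}\le C\sqrt{j/d}\,\|G\|_F$ for fixed $G$. Each entry of $W'^\top W$ is distributed as a coordinate of a uniform unit vector, so $\|W'^\top W\|_F$ has $L^j$ norm at most $Cr\sqrt{j/d}$. Thus
$$\|\langle\Delta_1,\Delta_1'\rangle\|_{L^j}\le Cj^{3/2}\kappa.$$

If $\kappa\le cD^{-5}$, Lemma 7 applies with $a=CD^{3/2}\kappa$. Removing the conditioning and summing over the $J$ components gives
$$\big(\mathbb E\langle F,\Delta\rangle\big)^2\le CJ^2D^5\kappa^2\,\mathbb E\|F\|_F^2.$$
For $c$ small enough, it follows from (24) that
$$\mathbb E\|F-\Delta\|_F^2\ge\|\Delta\|_F^2-CJ^2D^5\kappa^2\ge\tfrac12\|\Delta\|_F^2,$$
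so $\mathbb E\mathcal R\ge\delta^2/32$. Taking the largest permitted $\delta$ yields
$$\sup_{\mathcal P_K}\mathbb E\mathcal R\ge c\min\Big\{1,\ \frac{J\sqrt B}{D^5NS}\Big\}. \tag{25}$$

### C. The Three Terms

The choice $(J,B)=(\lfloor M/4\rfloor,K)$ in (25) gives the first term of (2). For $K\ge2$, the choice $(J,B)=(\max\{1,\lfloor K/4\rfloor\},N)$ gives the second. For $K=1$, the second term is at most the sum of the other two.

For the third term, take $\bar\Phi=I$ and partition the rows into $K$ groups of size at most $2M/K$. In each group and each frame, let the common variance be $(1\pm\delta)/2$, with $\delta^2=cK/(MS)$. The variance matrix has at most $K$ distinct rows. Changing one sign affects at most $2MS/K$ scalar observations, so the Kullback–Leibler divergence is at most $C\delta^2MS/K\le1/8$. Assouad's lemma [25, Thm. 2.12] gives a worst-case risk of at least $c\delta^2$ for every estimator. ∎

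## Appendix E: Proof of Proposition 1

Add independent standard Gaussian noise to the data, so that all covariances lie between $I$ and $2I$. For two such models, the Kullback–Leibler divergence and $-2\log$ of the Hellinger affinity are both within constant factors of $S\sum_n\|\Sigma_n-\Sigma_n'\|_F^2$.

Discretizing the transform and a rank-$K$ SVD of the variances gives a $1$-net of $\mathcal P_K$ for this squared distance, of log-cardinality at most $C\ell(M^2+KN)$. Maximize the likelihood over the net. By the Li–Barron inequality [26, Thm. 7], the mean of $-2\log$ of the affinity between the selected and true models is at most the smallest divergence to the net plus twice its log-cardinality. Dividing by $MNS$ gives the claim. ∎
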